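# Decision Problems in Weak Models of Distributed Computing: A Collapse and an Exponential Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hella et al. compared seven models of deterministic computation in anonymous bounded-degree networks, ranging from set-broadcast ($\mathsf{SB}$) to the port-numbering model ($\mathsf{VV_c}$). They found four distinct classes of graph problems and asked whether the separations hold for decision problems. We answer this question. With unrestricted messages only two classes remain, both in constant time and in unrestricted time:

$$\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}=\mathsf{SV}=\mathsf{MV}=\mathsf{VV}=\mathsf{VV_c}.$$

Thus every graph property that can be decided with port numbers can also be decided by broadcasting and counting messages.

Our main result is that port numbers can nevertheless reduce communication exponentially. We construct a property of unlabelled bounded-degree graphs that can be decided in $\operatorname{polylog} n$ rounds with $O(1)$-bit messages, using only outgoing port numbers. Every deterministic anonymous broadcast algorithm that decides it in $T$ rounds with $b$-bit messages satisfies $Tb=\Omega(n/\log n)$. There is no promise on the input, and the nodes are not told $n$.

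We also show that, for decision problems and a fixed degree bound, outgoing port numbers simulate the full port-numbering model efficiently. With polylogarithmic time and message size there are therefore exactly three classes of decision problems:

$$\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}\subsetneq\mathsf{SV}=\mathsf{MV}=\mathsf{VV}=\mathsf{VV_c}.$$

## 1 Introduction

A port numbering lets a node treat two identical neighbours differently. Whether the network has a given graph property does not depend on this numbering. We determine when the numbering helps to decide such a property, in the seven models of Hella et al. [10].

### 1.1 Algorithms

Let $\mathcal F(\Delta)$ be the family of finite simple graphs with degrees at most $\Delta$. We write $n$ for the number of nodes and $\Gamma(v)$ for the set of neighbours of $v$.

An algorithm consists of one deterministic state machine for each $\Delta$. All nodes run this machine in synchronous rounds, and the initial state of a node depends only on its degree. Local computation is unrestricted. Every node must eventually stop with an output, and a stopped node is silent.

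A *port numbering* gives each node $v$ two bijections $\Gamma(v)\to\{1,\dots,\deg v\}$, one for outgoing and one for incoming messages. We write $\pi(v,u)$ for the outgoing port of $v$ that leads to $u$. The numbering is *consistent* if the two bijections coincide at every node. The models are as follows.

| A node receives | It sends one message per port | It broadcasts one message |
|---|---|---|
| a vector indexed by incoming ports | $\mathsf{VV}$ | $\mathsf{VB}$ |
| the multiset of messages | $\mathsf{MV}$ | $\mathsf{MB}$ |
| the set of messages | $\mathsf{SV}$ | $\mathsf{SB}$ |

In these six models an algorithm must work for every port numbering. The seventh model, $\mathsf{VV_c}$, is $\mathsf{VV}$ restricted to consistent numberings. It is the usual port-numbering model.

When we measure communication, messages are binary strings and silence is the empty string. Bounds $T(n)\ge1$ on time and $b(n)\ge1$ on message length refer to all graphs in $\mathcal F(\Delta)$ with at most $n$ nodes. Constants in asymptotic notation may depend on $\Delta$.

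### 1.2 Problem Classes

A *decision problem* is an isomorphism-closed set of graphs, called *yes-instances*. An algorithm decides it if all nodes accept on every yes-instance and at least one node rejects on every other graph. For each model $\mathsf C$ we define three classes:

- $\mathsf C^{\rm d}$ consists of the problems that can be decided in $\mathsf C$.
- $\mathsf C^{\rm d}(1)$ consists of those that can be decided in $O(1)$ rounds for each $\Delta$.
- $\mathsf C^{\rm d}(\mathrm{pl})$ consists of those that can be decided with polylogarithmic $T$ and $b$ for each $\Delta$.

## 2 Contributions

For general graph problems, Hella et al. [10] proved that

$$\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}\subsetneq\mathsf{SV}=\mathsf{MV}=\mathsf{VV}\subsetneq\mathsf{VV_c}.$$

They left open whether the separations can be witnessed by decision problems. Our first result shows that the upper two cannot.

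**Theorem 1.** *We have $\mathsf{MB}^{\rm d}=\mathsf{VV_c^{\rm d}}$ and $\mathsf{MB}^{\rm d}(1)=\mathsf{VV_c^{\rm d}}(1)$.*

Our main result shows that no communication-efficient simulation can prove the first of these equalities.

**Theorem 2.** *There is a decision problem $\Lambda\subseteq\mathcal F(41)$ with the following properties.*

*(a) An $\mathsf{SV}$ algorithm decides $\Lambda$ in $\operatorname{polylog} n$ rounds with $O(1)$-bit messages.*

*(b) An $\mathsf{MB}$ algorithm decides $\Lambda$ in $O(\log n)$ rounds with $O(n)$-bit messages.*

*(c) Every $\mathsf{VB}$ algorithm that decides $\Lambda$ on $\mathcal F(41)$ satisfies $T(n)\,b(n)=\Omega(n/\log n)$.*

The lower bound is within a factor $O(\log^2 n)$ of the upper bound in (b). It is also within this factor of the number of bits needed to write down the entire network.

On the other hand, consistency and incoming port numbers can be removed cheaply.

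**Theorem 3.** *If a $\mathsf{VV_c}$ algorithm decides a problem in $T(n)$ rounds with $b(n)$-bit messages, then an $\mathsf{SV}$ algorithm decides it in $O(T(2n))$ rounds with $O(b(2n))$-bit messages.*

Together with an elementary separation of $\mathsf{SB}$ from $\mathsf{MB}$, these theorems give the following classification.

| Classes | Relations |
|---|---|
| $\mathsf C^{\rm d}$, and likewise $\mathsf C^{\rm d}(1)$ | $\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}=\mathsf{SV}=\mathsf{MV}=\mathsf{VV}=\mathsf{VV_c}$ |
| $\mathsf C^{\rm d}(\mathrm{pl})$ | $\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}\subsetneq\mathsf{SV}=\mathsf{MV}=\mathsf{VV}=\mathsf{VV_c}$ |

## 3 Motivation and Related Work

### 3.1 Weak Models

The port-numbering model is due to Angluin [2]. Boldi et al. [4] and Yamashita and Kameda [22] compared its weaker variants through leader election. The upper two separations in [10] also use symmetry-breaking tasks. Such results do not say whether port numbers are useful when the output need not break any symmetry.

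Lempiäinen [14] proved that the additive $O(\Delta)$ time overhead in simulating $\mathsf{MV}$ by $\mathsf{SV}$ is necessary. Rybicki, Verbitsky and Zhukovskii [18] showed that the hierarchy collapses almost surely on sufficiently dense random graphs, where even $\mathsf{SB}$ can generate short identifiers. We consider worst-case inputs.

### 3.2 Distributed Decision

The analogous question for identifiers was studied by Fraigniaud, Halldórsson and Korman [8] and by Fraigniaud et al. [7]. The constant-time part of Theorem 1 is close in spirit to the arguments for removing identifiers in [8]. Unrestricted time is harder, because an algorithm can stop on all finite graphs without having a constant running time [12], and stopped nodes no longer relay information.

Montealegre et al. [17] separate port-numbered from multiset verifiers in alternating certification with constant-size certificates and no degree bound. Our algorithms receive no certificates.

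### 3.3 Bandwidth

At nodes of high degree, broadcasting is a restriction on capacity; the congested clique [6] is an example. With bounded degrees and unique identifiers this restriction is minor, since a node can broadcast all its messages together with their addresses. The gap in Theorem 2 is therefore caused by anonymity.

The same models describe graph neural networks, with or without port numbers [19]. Loukas [16] derived bounds on depth times width from distributed lower bounds that hold even with identifiers. Soeteman et al. [20] study which invariant queries become expressible when identifiers are available. Theorem 2 concerns a property that is decidable both with and without port numbers, at exponentially different costs. We are not aware of an earlier separation of this kind.

### 3.4 Techniques

The problem $\Lambda$ borrows an idea from the pointer functions of Göös, Pitassi and Watson [9] and Ambainis et al. [1]: a special column points to evidence against every other column. We arrange the pointers so that disjoint groups of columns can be eliminated in parallel by different parts of the network.

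Our routing procedure combines recursive edge splitting, as used in permutation networks [15], with Spencer's hyperbolic cosine potential [21]. The lower bound uses a cut-and-paste argument [11] and Lindsey's lemma; see [5]. The gluing of covers in Section 4.3 is in the spirit of Leighton [13].

## 4 Equalities between the Classes

A *cover* of $G$ is a finite graph $G'$ with a surjection onto $G$ that maps every neighbourhood bijectively onto a neighbourhood. The preimages of a node are its *lifts*. A consistent port numbering of $G$ lifts to $G'$, and then every node has the same execution as its lifts [2]. This gives the following fact.

**Fact 4.** *For a problem in $\mathsf{VV_c^{\rm d}}$, a cover of $G$ is a yes-instance if and only if $G$ is.*

We also use two results of Hella et al.

**Fact 5** ([10, Lemma 6 and Theorem 9]).

*(a) In $2\Delta$ rounds, with messages whose length depends only on $\Delta$, an $\mathsf{SV}$ algorithm can compute a tag for each outgoing port so that the ports leading to any one node have distinct tags. The length of a tag depends only on $\Delta$.*

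*(b) A problem solved by a $\mathsf{VB}$ algorithm is solved in the same time by an $\mathsf{MB}$ algorithm in which each node broadcasts the history of its simulated messages.*

### 4.1 Simulating $\mathsf{VV_c}$ in $\mathsf{SV}$

Without consistency, a node does not know which outgoing port leads back to the sender of a message. We show that it can nevertheless learn the data held behind each outgoing port. The counting argument is a relative of the one behind Fact 5(a).

**Lemma 6.** *Suppose that every node $u$ holds a label $\lambda(u)$ of at most $b$ bits. There is an $\mathsf{MV}$ procedure, using $2\Delta$ rounds and $O(b)$-bit messages, after which every node knows the label behind each of its outgoing ports. It suffices that the outgoing ports of each node have distinct numbers in $\{1,\dots,\Delta\}$.*

*Proof.* The nodes compute $\beta_0(v)=\lambda(v)$ and

$$\beta_{t+1}(v)=\bigl(\beta_t(v),\ \{\!\{(\beta_t(u),\pi(u,v)):u\in\Gamma(v)\}\!\}\bigr)$$

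for $2\Delta$ rounds. For adjacent $v$ and $u$, define

$$C_t(v,u)=\{u'\in\Gamma(v):\beta_t(u')=\beta_t(u)\},\qquad Q_t(v,u)=\{\pi(v',u):v'\in C_{t-1}(u,v)\}.$$

Let $1\le t<2\Delta$. The set $Q_t(v,u)$ is determined by $\beta_t(u)$ and $\beta_{t-1}(v)$. Hence $v$ can compute it, and it is the same for all $u'\in C_t(v,u)$. In particular, it contains the distinct numbers $\pi(v,u')$ for $u'\in C_t(v,u)$. Therefore

$$|C_t(v,u)|\le |Q_t(v,u)|\le |C_{t-1}(u,v)|.$$

Apply this alternately to $(v,u)$ and $(u,v)$. Omitting the argument $(v,u)$, we obtain

$$1\le|C_{2\Delta-1}|\le|Q_{2\Delta-1}|\le|C_{2\Delta-3}|\le\dots\le|C_1|\le|Q_1|\le\Delta.$$

The $\Delta$ inequalities of the form $|C_t|\le|Q_t|$ cannot all be strict. Node $v$ can recognise a value of $t$ with equality. For this $t$, the set $Q_t$ consists exactly of the ports leading to $C_t$, and all nodes in $C_t$ have label $\lambda(u)$. Doing this for every received value $\beta_{2\Delta-1}(u)$ accounts for all ports. ∎

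*Proof of Theorem 3.* Compute the tags of Fact 5(a) and attach them to all later messages. Nodes can now distinguish their incoming messages, so Lemma 6 is available.

Let $G^*$ be the bipartite double cover of $G$. It has nodes $(v,1)$ and $(v,2)$ for each $v$, and an edge from $(u,1)$ to $(v,2)$ for each ordered pair of adjacent nodes. Number this edge at $(u,1)$ by $\pi(u,v)$. Number it at $(v,2)$ by the rank of its tag among the tags received by $v$. This defines a consistent port numbering of $G^*$.

Node $v$ simulates the given algorithm at both of its copies. Messages from $(v,1)$ are sent directly. For $(v,2)$, it forms a label listing each outgoing message together with the tag of the corresponding edge. By Lemma 6, a neighbour $u$ learns the label behind each of its ports. It then uses the tag of that port to select the message for $(u,1)$. One simulated round takes $2\Delta+1$ rounds.

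When both copies have stopped, $v$ reports this during one more simulated round and then stops. It accepts if both copies accepted. Its neighbours now know its tags and the ports leading to it. They treat these edges as silent and apply Lemma 6 to the subgraph of remaining nodes. Correctness follows from Fact 4, and $G^*$ has $2n$ nodes. ∎

### 4.2 Equality $\mathsf{MB}^{\rm d}(1)=\mathsf{VV_c^{\rm d}}(1)$

An $\mathsf{MB}$ algorithm can compute the *colours*

$$c_0(v)=\deg v,\qquad c_{t+1}(v)=\bigl(c_t(v),\{\!\{c_t(u):u\in\Gamma(v)\}\!\}\bigr).\tag{1}$$

Covers preserve colours. The colour $c_t(v)$ determines the tree of non-backtracking walks of length at most $t$ from $v$, including the degrees of their endpoints.

*Proof of Theorem 1, constant time.* Let a $\mathsf{VV_c}$ algorithm $\mathcal A$ decide the problem on $\mathcal F(\Delta)$ in $T$ rounds. In the new algorithm, $v$ accepts if and only if $c_T(v)$ occurs in some yes-instance in $\mathcal F(\Delta)$. Clearly yes-instances are accepted.

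In a consistently numbered no-instance, let $u$ be a node at which $\mathcal A$ rejects. Suppose that $c_T(u)=c_T(v)$ for a node $v$ of a yes-instance $H=(V,E)$.

By Fact 4 we may assume that $H$ has girth greater than $2T+1$. Indeed, consider the cover on $V\times\mathbb Z_2^E$ in which traversing an edge flips its coordinate. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles, and we can iterate.

The radius-$T$ ball around $v$ is now isomorphic to the tree of walks from $u$. Copy the port numbers along this isomorphism and extend them to a consistent numbering of $H$. Then $\mathcal A$ rejects at $v$, a contradiction. Hence $u$ rejects in the new algorithm. ∎

### 4.3 Equality $\mathsf{MB}^{\rm d}=\mathsf{VV_c^{\rm d}}$

Fix $\Delta$ and a $\mathsf{VV_c}$ algorithm $\mathcal A$ that decides the problem. We construct an $\mathsf{MB}$ algorithm whose outputs describe one execution of $\mathcal A$ on a finite cover of the input. The difficulty is to keep the decisions of nodes that stop early compatible with all later decisions.

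The new algorithm computes colours as in (1), except that some colours are declared *final*. A node with a final colour broadcasts it once and stops. Its colour stays unchanged from then on, and its neighbours remember it. The other nodes are *active*.

**Plans.** A *plan* for $G$ gives each node $v$ a finite index set $I(v)$ and a distribution $\mu_v$ on *scripts*, with finite support and rational probabilities. A script for $v$ consists of

- a bijection $\Gamma(v)\to\{1,\dots,\deg v\}$, and
- for each $j\in I(v)$ and each incident edge, a *$j$-record*, which is an infinite sequence of messages for each direction of the edge.

We require the following condition.

> **(P)** For every edge $\{u,v\}$, the tuple of its records indexed by $I(u)\cap I(v)$ has the same distribution under $\mu_u$ and $\mu_v$.

A *realisation* is a cover of $G$ in which every lift of $v$ has a script from the support of $\mu_v$, and adjacent nodes agree on the records of their edge that both possess. The scripts define a consistent port numbering of the cover.

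A realisation is *exact* if all nodes have equally many lifts and the scripts above $v$ occur with frequencies $\mu_v$. Exact realisations exist. Take a common denominator $M$ of all probabilities, make $M$ copies of each node, and distribute the scripts. By (P), the copies along each edge admit a perfect matching that respects the common records.

*Proof of Theorem 1, unrestricted time.* Enumerate $\mathcal F(\Delta)$ as $H_1,H_2,\dots$. In stage $k$ we choose a time $t_k$, declare some colours of that time final, and update a plan for every graph in $\mathcal F(\Delta)$. Initially $t_0=0$, all index sets are empty, and all distributions are uniform. We maintain two invariants after stage $k$.

> **(I1)** If active nodes $v$ and $\bar v$, possibly in different graphs, have the same colour $c_{t_k+1}$, then $I(v)=I(\bar v)$. Moreover, every bijection $\Gamma(v)\to\Gamma(\bar v)$ that preserves $c_{t_k}$ carries $\mu_v$ to $\mu_{\bar v}$.
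>
> **(I2)** Suppose that $v$ became final in stage $j\le k$. Then $j$ belongs to the index sets of $v$ and of all neighbours that were active at the start of stage $j$. When $\mathcal A$ runs on any realisation, each lift of $v$ sends the messages in its $j$-records. Its output is the one that $\mathcal A$ produces on receiving the incoming messages in those records.

*Construction of stage $k$.* Let $H=H_k$. Continue the colouring without new final colours until a time $s\ge t_{k-1}$ at which $c_s$ and $c_{s+1}$ induce the same partition of $H$. Take an exact realisation $H'$ of the plan for $H$. Algorithm $\mathcal A$ stops on $H'$ in some time $\tau$. Add the messages of this execution to the scripts of $H'$ as $k$-records.

An active node $v$ of any graph *joins* the stage if $c_{s+1}(v)$ occurs in $H$. In that case add $k$ to $I(v)$ and redefine $\mu_v$ as follows. Choose a uniformly random node $v'$ of $H'$ with that colour. Choose a uniformly random $c_s$-preserving bijection $\Gamma(v)\to\Gamma(v')$. Copy the extended script of $v'$ along it.

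By (I1), forgetting the $k$-records gives back the old distribution. Thus (P) still holds on edges with at most one joining endpoint. Suppose that both $v$ and $u$ join. Under $\mu_v$, the records of their edge are those of a uniformly random ordered adjacent pair $(v',u')$ in $H'$ with

$$c_{s+1}(v')=c_{s+1}(v),\qquad c_s(u')=c_s(u).$$

Since $u$ joins, the choice of $s$ makes the second condition equivalent to $c_{s+1}(u')=c_{s+1}(u)$. The description is therefore symmetric in $u$ and $v$, which proves (P). Invariant (I1) holds by construction.

Put $t_k=s+\tau+2$, and declare final the colours $c_{t_k}$ of the active nodes of $H$. A node $v$ with such a colour rejects if and only if the $k$-records of some script in the support of $\mu_v$ make $\mathcal A$ reject. This depends only on its colour.

*Proof of (I2).* Every new realisation restricts to an old one, so (I2) persists for earlier stages. Let $v$ become final in stage $k$. Measure distances in the subgraph of nodes that were active at the start of this stage. Since $c_{t_k}(v)$ occurs in $H$, every node within distance $\tau+1$ of $v$ has joined.

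Fix a realisation. We claim that, for $0\le r\le\tau+1$, every lift of a node within distance $\tau+1-r$ of $v$ receives the messages in its $k$-records during the first $r$ rounds. This is trivial for $r=0$. For the step from $r$ to $r+1$, let $x'$ lift a node within distance $\tau-r$, and let $y'$ be a neighbour of $x'$.

- Suppose that $y'$ lifts an active node. By induction it has received its recorded messages for $r$ rounds. Its script was copied from an execution of $\mathcal A$, so it sends its recorded message in round $r+1$. The $k$-records of $x'$ and $y'$ agree on their edge.
- Suppose that $y'$ lifts a node that became final in stage $j<k$. By (I2), it sends the messages in the $j$-record that it shares with $x'$. The script of $x'$ was copied from $H'$, where the corresponding neighbour has the same final colour. By (I2) for $H$, the $j$-record and the $k$-record agree in this direction of the edge.

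The claim follows. Hence each lift of $v$ follows its $k$-records until it stops, within $\tau$ rounds. This proves (I2).

*Correctness.* Every input $G$ equals some $H_k$, and all its nodes stop by time $t_k+1$. Take an exact realisation $G'$ of its plan after stage $k$. Later stages have preserved the distributions of earlier records. By (I2), some node of $G$ rejects if and only if $\mathcal A$ rejects somewhere in $G'$. Now apply Fact 4. ∎

## 5 Separating the Classes

We first deal with the easy separation.

**Lemma 7.** *There is a problem outside $\mathsf{SB}^{\rm d}$ that an $\mathsf{MB}$ algorithm decides in one round with one-bit messages.*

*Proof.* Take the property that no node has two neighbours of degree $1$. A triangle with one leaf attached to each corner is a yes-instance. An edge with two leaves attached to each end is a no-instance. In both graphs, a node of degree $3$ has neighbours of degrees $1$ and $3$, and a leaf has a neighbour of degree $3$. By induction, nodes of equal degree have equal states in both graphs under any $\mathsf{SB}$ algorithm. ∎

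The rest of this section proves Theorem 2. Informally, two sides of a network store long arrays, and the nodes look for a special position at which the arrays differ. Many edges connect the sides. With port numbers, different edges can examine different positions. With broadcasting, all these edges can be forced to carry the same conversation.

### 5.1 The Problem $\Lambda$

For $d\ge2$, put

$$N=2^d,\qquad k=8d^2,\qquad D=d+\lceil\log_2k\rceil.$$

Identify the field $\mathbb F_N$ with $\{0,1\}^d$, and identify the set of *symbols* $\Sigma=\mathbb F_N^{8d}$ with $\{0,1\}^k$. We write $\langle\alpha,\beta\rangle\in\{0,1\}^d$ for the inner product of two symbols.

**Networks.** A *$d$-network* is a connected graph in which each node has a *side* $A$ or $B$, a *data bit*, and a *name*. A name is a binary word of length at most $D$, and its length is the *depth* of the node. Many nodes may have the same name. The edges are as follows.

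1. A node named $\sigma$ of depth less than $D$ has exactly two *children*. They are on its own side and are named $\sigma0$ and $\sigma1$.
2. A node of depth $1,\dots,d$ has exactly two parents. A deeper node has exactly one.
3. The *top* nodes, those of depth $0$, are joined by a perfect matching between the two sides. Its edges are called *bridges*.

There are no other edges. The symbol of a depth-$d$ node consists of the data bits of its first $k$ descendants at depth $D$, in the order of their names.

A word $q\in\{0,1\}^d$ is called a *column*. From the two ends of a bridge $w$ we can descend to two nodes named $q$. Let $x_w(q)$ and $y_w(q)$ be their symbols, on sides $A$ and $B$ respectively. A bridge is *above* its ends and all their descendants.

**Valid columns.** For $p,a\in\{0,1\}^d$ and $1\le i\le d$, define the *pointer*

$$\rho_i(p,a)=p_1\cdots p_{i-1}\,(1-p_i)\,a_{i+1}\cdots a_d.$$

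These $d$ columns are distinct and different from $p$. A column $p$ is *valid* if each node $u$ of depth $j\le d$ can be given an *address* $s(u)\in\{0,1\}^{d-j}$ so that the following hold.

> **(V1)** For every bridge $w$ we have $x_w(p)\ne y_w(p)$, and both ends have address $a_w=\langle x_w(p),y_w(p)\rangle$.
>
> **(V2)** The two parents of a node $u$ of depth $1,\dots,d$ have addresses in $\{0s(u),1s(u)\}$. On side $A$ their addresses are different.
>
> **(V3)** For every bridge $w$ and every $i$, the column $q=\rho_i(p,a_w)$ satisfies $x_w(q)=y_w(q)$.

Condition (V2) has two consequences that we will use. If $w$ is above $u$, then $a_w$ ends in $s(u)$. On side $A$, the depth-$j$ ancestors of any depth-$d$ node have all addresses in $\{0,1\}^{d-j}$.

**Encoding.** The *mark* of a node consists of its side, its depth modulo $3$, its data bit, and the last *letter* of its name, with $\#$ for a top node. Number the $36$ marks by $2,\dots,37$. We encode a network as an unlabelled graph by attaching to each node as many leaves as the number of its mark. The maximum degree is at most $41$.

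The problem $\Lambda$ consists of the graphs in which every component encodes a $d$-network, for some $d$, that has a valid column.

### 5.2 The Lower Bound

We need two combinatorial lemmas.

**Lemma 8.** *If $S\subseteq\Sigma$ and $|S|\ge2^{k/2+d+1}$, then for every $a\in\mathbb F_N$ there are distinct $\alpha,\beta\in S$ with $\langle\alpha,\beta\rangle=a$.*

*Proof.* For a nontrivial additive character $\chi$ of $\mathbb F_N$, the matrix $(\chi(\langle\alpha,\beta\rangle))_{\alpha,\beta\in\Sigma}$ has entries $\pm1$ and orthogonal rows. Its norm is $2^{k/2}$, so the sum of its entries over $S\times S$ has absolute value at most $2^{k/2}|S|$. The number of pairs in $S\times S$ with inner product $a$ is therefore

$$\frac1N\sum_\chi\chi(a)\sum_{\alpha,\beta\in S}\chi(\langle\alpha,\beta\rangle)\ \ge\ \frac{|S|^2}N-2^{k/2}|S|\ \ge\ 2^{k/2}|S|.$$

This exceeds the number $|S|$ of diagonal pairs. ∎

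We index the coordinates of $\Sigma^N$ by columns.

**Lemma 9.** *Let $X\subseteq\Sigma^N$ with $|X|\ge2^{kN-dN}$. There are a column $p$, an array $x\in X$, and arrays $y^a\in X$ for all $a\in\{0,1\}^d$ such that*

$$x(p)\ne y^a(p),\qquad\langle x(p),y^a(p)\rangle=a,\qquad x(\rho_i(p,a))=y^a(\rho_i(p,a))\ \text{ for all } i.$$

*Proof.* Suppose not. Then for every $x\in X$ and every $p$ there is a value $a_x(p)$ for which no suitable $y\in X$ exists. There are $2^{dN}$ possible functions $a_x$. Hence some $X'\subseteq X$ with $|X'|\ge2^{kN-2dN}$ has a common function $a(\cdot)$.

Let $R_p=\{\rho_i(p,a(p)):1\le i\le d\}$. By Lemma 8, arrays in $X'$ that agree on $R_p$ take fewer than $2^{k/2+d+1}$ values at $p$.

In a random ordering of the columns, $p$ comes after all of $R_p$ with probability $1/(d+1)$. Fix an ordering in which at least $N/(d+1)$ columns have this property. Counting the arrays coordinate by coordinate in this order gives

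$$\log_2|X'|\le kN-\frac N{d+1}\,(4d^2-d-1)<kN-2dN,$$

where the last inequality uses $d\ge2$. This is a contradiction. ∎

*Proof of Theorem 2(c).* For $x\in\Sigma^N$, define the *butterfly* $F(x)$ as follows. Its nodes of depth at most $d$ are the pairs $(\sigma,s)$ of binary words with $|\sigma|+|s|=d$. The name of $(\sigma,s)$ is $\sigma$. For a bit $c$, the children of $(\sigma,cs)$ are $(\sigma0,s)$ and $(\sigma1,s)$. Below $(q,\varepsilon)$ we attach a complete binary tree of height $D-d$ that stores $x(q)$. All other data bits are $0$. We call $(\varepsilon,a)$ top node number $a$.

Let $G_x$ encode the network with a copy of $F(x)$ on each side and a bridge between equally numbered top nodes. No column satisfies (V1), so $G_x\notin\Lambda$. The graph has $\Theta(Nd^2)$ nodes. Given a large $n$, choose the largest $d$ for which all $G_x$ have at most $n$ nodes. Then $dN=\Theta(n/\log n)$.

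Consider a $\mathsf{VB}$ algorithm for $\Lambda$, and put $T=T(n)$ and $b=b(n)$. Number incoming ports in this order: children by letter, attached leaves, and then parents or the bridge. By induction on time, nodes of $G_x$ with the same side and name have the same state, and so do their attached leaves. In particular, all top nodes of one side broadcast the same sequence.

The *signature* of $x$ consists of these two sequences for rounds $1,\dots,T$, together with a side that contains a rejecting node. Attached leaves count as belonging to the side of their neighbour. There are at most $2^{2T(b+1)+1}$ signatures.

Suppose that $2T(b+1)+1\le dN$. Then Lemma 9 applies to a set $X$ of arrays with a common signature, and gives $p$, $x$ and the arrays $y^a$. Build a network $H$ as follows.

- Side $A$ has $N$ copies of $F(x)$, indexed by $c\in\{0,1\}^d$.
- Side $B$ has one copy of $F(y^a)$ for each $a\in\{0,1\}^d$.
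- A bridge joins top node $a$ in copy $c$ of $F(x)$ to top node $c$ of $F(y^a)$.

This is a connected $d$-network. On side $A$, give $(\sigma,s)$ the address $s$. In $F(y^a)$, give each node of depth $j\le d$ the last $d-j$ bits of $a$. These addresses satisfy (V2), and Lemma 9 gives (V1) and (V3). Thus $p$ is valid, and $H$ encodes a yes-instance.

Number its incoming ports in the same way. We claim that for $T$ rounds every node on side $A$ has the state of its counterpart in $G_x$, and every node of $F(y^a)$ has the state of its counterpart on side $B$ of $G_{y^a}$. This follows by induction on time. Messages inside a butterfly agree by the induction hypothesis, and messages across bridges agree because the signatures are equal.

The side named in the common signature therefore contains a rejecting node of $H$. This contradiction shows that $2T(b+1)+1>dN$. ∎

**Remark.** The graph $H$ has $O(N^2d^2)$ nodes. Hence the same proof gives $Tb=\Omega(\sqrt m)$ even for a $\mathsf{VB}$ algorithm designed only for graphs with at most $m$ nodes. In particular, this bound applies to deterministic anonymous message-passing neural networks with $T$ layers, $b$-bit node states and no global readout between layers, under the same acceptance rule.

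### 5.3 Finding a Candidate Column

We now give an algorithm in $\mathsf{VV_c}$. It consists of a *search* followed by a *verification*. During the search a node may *announce* either a column or an error. In this subsection announcements are not propagated and the search runs indefinitely. Stopping is handled in Section 5.4.

Components with at most two nodes reject. All other leaves accept after reporting their degree. From now on, "node" means a node of degree at least two in the input graph.

#### Recognising the network

Each node reads its mark and those of its neighbours. The marks identify the bridges and distinguish parents from children. A node announces an error unless all of the following hold:

- Its mark is legal, and each of its edges is a bridge or leads to a parent or a child.
- It has no children, or exactly two children with letters $0$ and $1$.
- If its letter is $\#$, it has one bridge and no parents. Otherwise it has no bridge and one or two parents.

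Next the nodes compute words $\nu_t$ and numbers $h_t$, starting with $\nu_0=\varepsilon$ and $h_0=0$.

- At a top node, $\nu_t=\varepsilon$. Elsewhere, $\nu_t$ is the parents' value of $\nu_{t-1}$ followed by the node's own letter.
- At a childless node, $h_t=0$. Elsewhere, $h_t$ is one plus the children's value of $h_{t-1}$.

A node announces an error if its parents disagree on $\nu_{t-1}$, its children disagree on $h_{t-1}$, or an expected message is missing. After an error it takes no further part in the search.

A node *completes* at the first step $t$ with $|\nu_t|+h_t<t$. It takes $\nu_t$ as its name, sets $D=t-1$, and exchanges names with its neighbours. It becomes *good* if $D$ corresponds to some $d\ge2$, all neighbours completed at the same step, and its mark and edges are as prescribed for these names in a $d$-network. Otherwise it announces an error.

In a $d$-network, all nodes complete at step $D+1$ and become good with their correct names. Conversely, a component in which all nodes are good is a $d$-network. Adjacent good nodes always have the same $d$ and become good simultaneously.

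**Lemma 10.** *Let $\ell=\lfloor\log_2n\rfloor+1$. After $O(\ell)$ rounds, every node $v$ is good with $D<\ell$, or an error has been announced within distance $2\ell$ of $v$.*

*Proof.* Suppose that there is no error in this ball by step $\ell+1$. If a node of the ball completes by step $\ell$, then all nodes of the ball complete at the same step, and $v$ is good with $D<\ell$.

Otherwise $|\nu_\ell(v)|+h_\ell(v)\ge\ell$. So there is a descending walk of length $\ell$ starting at a node $u$ within distance $\ell$ of $v$. Since children agree, $h_\ell(u)=\ell$, and every word of length $\ell$ is spelled by a descending walk from $u$. Since parents agree, the endpoint of the walk spelling $\sigma$ has $\nu_\ell=\sigma$. This gives $2^\ell>n$ distinct nodes, a contradiction. ∎

The good nodes collect the symbols at depth $d$. They then run *trials* $L=1,2,\dots$. Each trial follows a fixed schedule of length polynomial in $d$ and $L$, and consists of laying wires and playing a tournament.

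#### Laying wires

A *wire of level $j$* consists of a bridge and two descending paths from its ends to nodes with the same name of depth $j$. Several wires may follow the same route. We want every node of depth at most $d$ to be an end of some wire, while few wires use any one edge.

Put $K=16d^2L$ and $\theta=1/(4d)$. Each bridge between good nodes starts with $K$ numbered wires of level $0$. To pass from level $j$ to level $j+1\le d$, every wire chooses a letter and offers to extend both its ends to the children with that letter. The extension is made if both children are good and each receives at most $2K$ offers. Wires of earlier levels remain available.

A node numbers the wires ending at it, ordering them by the port to the parent and then by their number at that parent. Parents and children record the correspondence. Thus the ends of all wires of one level can exchange messages simultaneously in $O(d)$ rounds, with at most $2K$ wires on any edge.

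The letters are chosen as follows. Colour each wire of level $j$ by the pair of its numbers at its $A$-end and its $B$-end. Wires of one colour have disjoint ends. Process the $4K^2$ colours in turn. For a node $u$, let $r(u)$ be the number of its undecided wires, and let $e(u)$ be the number that chose $1$ minus the number that chose $0$. Define

$$\Phi(u)=\cosh(\theta e(u))\,(\cosh\theta)^{r(u)}.$$

The ends $u,v$ of a wire exchange their values of $e$ and $r$. They choose the letter that minimises the new value of $\Phi(u)+\Phi(v)$, taking $0$ in case of a tie.

**Lemma 11.** *Let $L\ge\ln(2n)$. If $u$ has depth at most $d$ and all nodes within distance $2d+1$ of it are good, then $u$ is an end of at least $K/2$ wires.*

*Proof.* Consider one level in a connected component of good nodes. We have

$$\cosh(z+\theta)+\cosh(z-\theta)=2\cosh z\cosh\theta.$$

So averaging over the two letters leaves $\Phi(u)+\Phi(v)$ unchanged, and the total potential never increases. Initially it is at most $n(\cosh\theta)^{2K}\le n\exp(K\theta^2)=n\exp(L)$. When all letters have been chosen, every node $v$ therefore satisfies

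$$|e(v)|\le\frac{\ln(2n)+L}{\theta}\le8dL=\frac K{2d}.$$

A parent with $m$ wires thus offers each child $m/2$ wires, up to an error of $K/(4d)$. There are two parents. By induction, a node of depth $j$ receives at most $K+jK/(2d)\le3K/2$ offers. Hence no extension is refused for lack of capacity.

All wires offered to $u$ or to its ancestors lie within distance $2d+1$ of $u$, so none of them is refused at all. The same induction shows that $u$, at depth $j$, has at least $K-jK/(2d)\ge K/2$ wires. ∎

#### The tournament

Every node on side $A$ of depth at most $d$ computes a *guess*. This is either "?" or a column extending its name. With a guess $q$, the node also stores the symbol of its descendant named $q$. Missing messages are read as "?", and any value computed from "?" is again "?".

At depth $d$, the guess of a node is its name. For $i=d-1,\dots,0$, the nodes $u$ of depth $i$ on side $A$ proceed in three steps.

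1. **Test.** If $u$ has no wire, or its $1$-child has guess "?", then its *test value* is "?". Otherwise let $q$ be the guess of that child. Node $u$ sends the query $q$ along its first wire. From the $B$-end, the query descends to the node named $q$, whose symbol is sent back.

   All queries descend simultaneously. A node merges equal queries. If it receives different queries, it answers *conflict* to all of them.

   The test value of $u$ is $q$ if the answer is a symbol different from the one stored with $q$. It is *fail* if the symbols are equal or the answer is *conflict*.

2. **Combine.** The test values move down side $A$ to depth $d$. A node takes the common value of its parents, or *fail* if their values differ; "?" takes precedence. The results then move back to depth $i$, with each node copying the result of its $0$-child.

3. **Choose.** If the result at $u$ is a column or "?", it becomes the guess of $u$. If it is *fail*, then $u$ adopts the guess of its $0$-child.

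Let $U(u)$ be the set of depth-$i$ ancestors of the depth-$d$ node reached from $u$ through $0$-children. The result at $u$ is a column $q$ exactly when all nodes in $U(u)$ have test value $q$. Since $u\in U(u)$, this column is the guess of its own $1$-child, and the required symbol is available.

At the end of the trial, each top node on side $A$ announces its guess unless it is "?".

**Lemma 12.** *In a $d$-network with a valid column $p$, every announcement in every trial is $p$.*

*Proof.* No errors are announced. We show by downward induction that a node on side $A$ whose name is a prefix of $p$ guesses $p$ or "?". This holds at depth $d$. Let $u$ have name $\sigma=p_1\cdots p_i$, and assume that its result is not "?".

Suppose first that $p_{i+1}=1$. By induction, all queries sent by nodes named $\sigma$ equal $p$. Queries from nodes with other names cannot meet these during the descent, so there is no conflict. By (V1), every node in $U(u)$ has test value $p$. Thus $u$ guesses $p$.

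Now suppose that $p_{i+1}=0$ and that the result is a column $q$. Then $q$ extends $\sigma1$. By (V2), some $u'\in U(u)$ has address $q_{i+1}\cdots q_d$. The bridge $w$ of its first wire is above $u'$, so $a_w$ ends in this word. Consequently $q=\rho_{i+1}(p,a_w)$, and (V3) gives $x_w(q)=y_w(q)$. These are the two symbols in the test of $u'$, so its test value cannot be $q$. This contradiction shows that the result is *fail*. Hence $u$ adopts the guess of its $0$-child, which is $p$ or "?". ∎

**Lemma 13.** *In every input graph and for every node $v$, an announcement is made within distance $O(\log^2n)$ of $v$ within $\operatorname{polylog}n$ rounds.*

*Proof.* Consider the ball of radius $C\ell^2$ around $v$, for a sufficiently large constant $C$. By Lemma 10, either an error is announced within distance $2\ell$ of this ball in $O(\ell)$ rounds, or all its nodes are good with a common $D<\ell$.

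In the second case, choose a top node of side $A$ within distance $D+1$ of $v$. Each of the $d$ tournament levels communicates over distance $O(d)$. So the guess of this top node can be "?" only if, within distance $O(d^2)$, some node is not good or some node of depth less than $d$ has no wire. By Lemma 11, neither happens in trial $L=\lceil\ln(2n)\rceil$. The first $L$ trials take polylogarithmic time. ∎

### 5.4 Verification and Stopping

**Lemma 14.** *Suppose that all nodes of a $d$-network know $d$, their names, and a common column $p$. They can decide whether $p$ is valid in $O(d)$ rounds, broadcasting $O(d^3)$-bit messages.*

*Proof.* Collect the symbols at depth $d$, and pass those of the nodes named $p$ upwards. The ends of each bridge exchange them, check that they differ, and compute $a_w$. Then pass the addresses downwards, deleting one bit at each step and checking (V2).

For (V3), pass $d$ symbols upwards in parallel, one for each index $i$. A node of depth $d$ uses its own symbol for every index. For index $i$, a node $u$ of depth $j<d$ copies the symbol from the child with letter

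- $p_{j+1}$ if $j+1<i$,
- $1-p_i$ if $j+1=i$,
- the first bit of $s(u)$ if $j+1>i$.

If (V2) holds, the ends of $w$ obtain the symbols in column $\rho_i(p,a_w)$. They exchange and compare them. A node rejects if any of its checks fails. ∎

*Proof of Theorem 2(a).* Run the search with the following changes. When a node first makes or hears an announcement, it adopts one such announcement, leaves the search, and relays the announcement in the next round. It then waits for the relays of all its neighbours.

The node rejects unless it is good and it and all its neighbours have adopted the same column, of the length $d$ that it computed. Otherwise it runs the verification of Lemma 14. It performs each step after receiving the messages of the previous step from all neighbours, as in Awerbuch's synchroniser [3]. A rejecting node first informs its neighbours, and those still running reject too. A node that finishes the verification without rejecting accepts.

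Announcements travel one edge per round. By induction, a node that is still searching has the same state as in the uninterrupted search of Section 5.3. By Lemma 13, all nodes therefore leave the search by some time $t^*=\operatorname{polylog}n$. Every parameter $d$ or $L$ in use is at most $t^*$. Hence all messages have polylogarithmic length, and all nodes stop within $O(t^*)$ rounds.

In a component that encodes a network with a valid column, all nodes become good before any announcement. By Lemma 12 they adopt the valid column, and they all accept. Conversely, suppose that all nodes of a component accept. Then they are all good, so the component is a $d$-network. They have also adopted a common column and verified that it is valid.

We now have a $\mathsf{VV_c}$ algorithm with polylogarithmic time and message size. Send each message, and each notice of stopping, one bit at a time in a self-delimiting code, again with local synchronisation. The time remains polylogarithmic and the messages have one bit. Theorem 3 gives the required $\mathsf{SV}$ algorithm. ∎

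*Proof of Theorem 2(b).* Recognition, relaying and verification use only broadcasts, so they work in $\mathsf{VB}$. Replace the trials by the following procedure, which takes $O(d)$ rounds.

The ends of each bridge $w$ collect and exchange the whole arrays $x_w$ and $y_w$. The set of columns in which they differ is sent down side $A$ to depth $d$, with each node intersecting the sets of its parents. The results are copied upwards through $0$-children. A top node on side $A$ announces the first column of its result. It announces an error if the result is empty or missing.

Suppose that $p$ is valid. It belongs to every set by (V1). Let $q\ne p$, and let $i$ be the first position at which they differ. Above every depth-$d$ node on side $A$ there is a bridge $w$ with $a_w=q$. Then $q=\rho_i(p,a_w)$, and (V3) removes $q$ from the intersection. Thus all announcements equal $p$.

Correctness follows as in (a), and Lemma 10 bounds the running time by $O(\log n)$. A collected array consists of data bits of distinct nodes. Hence each node sends $O(1)$ messages of $O(n)$ bits, and its other messages have polylogarithmic length. Its entire history has $O(n)$ bits, and Fact 5(b) completes the proof. ∎

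### 5.5 Conclusions

We can now verify the table in Section 2. Its first row follows from Theorem 1 and Lemma 7. For the second row, Fact 5(b) gives $\mathsf{MB}^{\rm d}(\mathrm{pl})=\mathsf{VB}^{\rm d}(\mathrm{pl})$, since a history has $O(Tb)$ bits. Theorem 3 shows that the four classes with outgoing port numbers coincide. The two strict inclusions follow from Lemma 7 and Theorem 2.

**Open Questions on the Collapse.** The proof in Section 4.3 gives no useful bound on the running time. If messages are unrestricted, can every problem decided in polylogarithmic time in $\mathsf{VV_c}$ also be decided in polylogarithmic time in $\mathsf{MB}$?

**Open Questions on the Gap.** Theorem 2 determines the broadcast complexity of $\Lambda$ up to a factor $O(\log^2n)$. We do not know whether every problem in $\mathsf{VV_c^{\rm d}}(\mathrm{pl})$ has a broadcast algorithm with $Tb\le n\operatorname{polylog}n$. It would also be interesting to find a classical graph property with a superpolynomial gap.
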